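# The Worst-Case Cost of Recursive Halving in Top-$k$ Feature Ranking Has a Threshold at Rank Consistency 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

RAMPART (Chen, Tang and Allen, 2025) ranks the top $k$ of $M$ features by averaging ranks over minipatches of $n$ observations and $m$ features and repeatedly discarding the worse half. Its guarantee asks for order $M^3/m$ minipatches, up to a logarithm. One of its four assumptions is that a minipatch orders each untied pair correctly with probability at least $p>1/2$. Under the same assumptions, we determine the algorithm's worst-case cost up to constant factors, for fixed $k$ and $p$ and for $m$ between a constant and $M^{1/4}$. When the failure probability $\delta$ is below a fixed inverse power of $M$, the number of minipatches is $\ln(1/\delta)$ times

$$M/m\ \text{ if } p>3/4,\qquad M\ \text{ if } p=3/4,\qquad \min\{Mm^2e^{2Dm},\,(M/m)^3\}\ \text{ if } p<3/4,$$

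with an explicit $D>0$. The same threshold governs the sample size when the assumptions hold for the population and every minipatch is evaluated. Keeping the top $k$ through all halvings with fixed high probability then takes order $nm\ln M$ observations if $p>3/4$, and order $nM^2/m$ if $p<3/4$ and $m\ge(\ln M)/D$. Discarding a fixed fraction below $2p-1$ restores the cheaper rates. The lower bounds use explicit, purpose-built ranking procedures.

## 1 Introduction

When only a few features can be followed up experimentally, it makes sense to stop estimating the importance of unpromising ones. Chen, Tang and Allen (2025) turn this idea into an algorithm. Their method RAMP averages each feature's rank over many small random submatrices of the data, called minipatches. Their method RAMPART runs RAMP in rounds and halves the candidate pool after each round.

RAMPART performs better in their experiments, but their theory gives both methods the same budget of order $(M^3/m)\ln(kM/\delta)$. They leave a sharper analysis open. Their theory also conditions on the dataset, so it does not say how many observations are needed when one sample is reused in every round. We show that the worst-case answer to both questions depends on whether the ranking procedure's pairwise accuracy exceeds $3/4$.

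### 1.1 Our Contributions

We treat trimming with any fixed retained fraction, for fixed $k$ and $m\le M^{1/4}$. The lower bounds also require $m$ to exceed a constant.

First, we identify an explicit margin $g$, given in (1), such that $O\big(\frac{M}{mg^2}\ln\frac1\delta\big)$ minipatches suffice. For polynomially small $\delta$, no allocation across rounds does better. The published bound can therefore be improved by a factor between order $m^2$ and order $M^2$, and we determine which.

Second, under the population version of the assumptions, we show that order $nmg^{-2}\ln(egM/m)$ observations are necessary and sufficient to retain the top $k$ at fixed high confidence when all minipatches are evaluated. The factor $m$ is a cost of reusing the data.

Third, for $p>3/4$ and $m$ at least a large multiple of $\ln M$, we separate the two algorithms. RAMP needs $\Omega((M/m)^3)$ minipatches where RAMPART needs $O(M/m)$.

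### 1.2 Related Works

**Minipatch Methods.** The algorithms and assumptions are those of Chen, Tang and Allen (2025), and identity (2) below is the starting point of their analysis. He and Allen (2026) carry the halving scheme over to clustering. Liu and Zheng (2026) analyze a different adaptive minipatch method, and handle data reuse by assuming that its sampling path is close to a data-independent one. We need no such condition.

**Ranking by Average Position.** Average rank is the Borda score. Shah and Wainwright (2018), Heckel et al. (2019) and Chen, Zhou, Tian and Shen (2022) give guarantees in terms of Borda score gaps. Our task is to find the gap that the assumptions force at the trimming cutoff. It is classical that a candidate who beats every rival has a better-than-average Borda score (Nanson, 1882) but need not have the best one; see Jamieson et al. (2015). Our counting step is the inequality behind Landau's (1953) condition on tournament scores.

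**Best Arm Identification.** Sequential halving is due to Karnin, Koren and Somekh (2013), and our budget schedule follows median elimination (Even-Dar, Mannor and Mansour, 2006). For pairwise duels, Saad, Thuot and Verzelen (2026) use a counting argument and a different score to discard one eighth of the arms per round.

**Data Reuse.** Null features selected on a sample can jointly overfit it (Freedman, 1983; Dwork et al., 2015). Our sample-size lower bound adapts the majority-vote attack of Blum and Hardt (2015), with RAMPART's own early rounds performing the selection. The upper bound uses a PAC-Bayesian change of measure (McAllester, 1999).

## 2 Recursive Trimming

### 2.1 Problem Setup

Feature $j\in[M]$ has importance $\phi_j$ and true rank $r_j=\#\{i:|\phi_i|>|\phi_j|\}$. Let $\mathcal T$ be the set of the top $k$ features. A possibly randomized procedure $\mathcal M$ receives $n$ of the $N$ rows, in random order, and a set $F$ of $m$ columns. It assigns these features distinct positions $\tilde r_j\in\{0,\dots,d\}$, where $d=m-1$. We write $u_j=\tilde r_j/d$.

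A *ranking law* gives the distribution of this output for every $F$. We use two settings.

- **Fixed data.** The law is taken over the row subsample and the randomness of $\mathcal M$. This is the setting of the original theorems.
- **Population.** The rows are i.i.d., and the law is that of $\mathcal M$ on $n$ fresh rows.

For a $d$-set $A$ not containing $j$, let $u(j\mid A)$ be the mean of $u_j$ on $F=A\cup\{j\}$. For a pool $\mathcal S$, let $\mu_j(\mathcal S)$ be the average of $u(j\mid A)$ over $A\subseteq\mathcal S\setminus\{j\}$.

### 2.2 Motivation

A feature that beats each rival with probability $p$ has mean normalized rank at most $1-p$. A group forming a fraction $\alpha$ of the pool has mean normalized rank at least about $\alpha/2$, even if its members always come first. So the best feature lies safely within the best fraction $\alpha$ when $1-p<\alpha/2$. For halving, this reads $p>3/4$.

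Below the threshold, a large group of null features can nearly match the best feature's average. Only two kinds of minipatch must reveal a difference. In the first, the group happens to fill more than a fraction $2(1-p)$ of the places. In the second, a group member meets the best feature directly. These give the two terms of our margin.

### 2.3 RAMPART with Retained Fraction $\alpha$

Set $s_1=M$ and $s_{t+1}=\lfloor\alpha s_t\rfloor$ for as long as this is at least $\max(m,k)$. Let $s_T$ be the last size.

> **Algorithm 1.** Start with $\mathcal C_1=[M]$. For $t=1,\dots,T$:
> 1. Draw $B_t$ independent uniform minipatches with features in $\mathcal C_t$.
> 2. Give each feature a *score*, the average of its observed values $u_j$. An unsampled feature has score 1.
> 3. If $t<T$, let $\mathcal C_{t+1}$ be the $s_{t+1}$ features with the smallest scores. If $t=T$, output the best $k$ in order.

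Ties are broken by i.i.d. uniform priorities drawn once. RAMPART is the case $\alpha=1/2$, stopped before the pool becomes too small to sample. RAMP sorts the scores of the first round. The *exhaustive* version averages over all row subsets, all feature subsets of the pool, and the randomness of $\mathcal M$.

## 3 Theoretical Analysis

We restate the conditions of Chen, Tang and Allen. Assumptions 2–4 apply to every pair with $r_i<r_j$.

**Assumption 1 (Unique Top-$k$ Ranks).** No feature of $\mathcal T$ is tied with another feature.

**Assumption 2 (Rank Consistency).** On every $F$ containing $i$ and $j$, $\mathbf P(\tilde r_i<\tilde r_j)\ge p$.

**Assumption 3 (Unbiased Ordering).** For every $d$-set $A$ avoiding $i$ and $j$, $u(i\mid A)<u(j\mid A)$.

The original versions of these two conditions average over an arbitrary pool. They are equivalent to ours, as pools of size $m$ and $m+1$ show.

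**Assumption 4 (Bounded Deviation).** Let $F$ be uniform among the $m$-subsets of any pool that contain $i$ and $j$, and put $\Delta=\tilde r_j-\tilde r_i$. Then
$$\mathbf E[\Delta\mid\Delta>0]-\mathbf E[-\Delta\mid\Delta<0]>C.$$

We read the second term as zero if its event is null; our examples never need this convention. A law satisfying all four assumptions is *admissible*.

Throughout, $p\in(1/2,1)$, $C>0$, $k\ge1$ and $\alpha\in(0,1)$ are fixed, and $2\le m\le M^{1/4}$. The positive constants $c,K,m_0,\delta_0$ and all implied constants depend only on $p,C,k,\alpha$. The values of $c$ and $K$ may change between occurrences.

Put $\kappa=1-p$ and $\gamma=2p-1$. With $Y_\beta\sim\mathrm{Bin}(d,\beta)$, define

$$\psi(\beta)=\mathbf E\Big(\frac{Y_\beta}{2d}-\kappa\Big)_+,\qquad g=\psi(\alpha)+\frac mM,\qquad \Gamma=\ln\frac{egM}{m}.\tag{1}$$

Note that $m/M\le g\le1$. In the fixed-data setting, let $B^*(\delta)$ be the least total budget $\sum_tB_t$ with which Algorithm 1 is correct with probability at least $1-\delta$ on every admissible law.

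**Theorem 5 (Minipatches).**

*(i) For $\delta\le1/2$, we have $B^*(\delta)\le K\frac{M}{mg^2}\ln\frac1\delta$.*

*(ii) Let $m\ge m_0$ and $0<\eta\le(1-\alpha)/2$. There is an admissible law on which, for every $B_1$, the first round discards the most important feature with probability at least*
$$\eta^K\exp\Big(-K\,\frac{mB_1}{M}\Big(\psi(\alpha+\eta)+\frac mM\Big)^2\Big).$$

*(iii) If $m\ge m_0$ and $\delta\le(g/2)^K$, then $B^*(\delta)\asymp\frac{M}{mg^2}\ln\frac1\delta$. This range includes every $\delta\le M^{-K}$.*

The proof is in Appendix A.2. The next theorem shows that computation cannot make up for a small margin when data are limited.

**Theorem 6 (Observations).** *Consider the exhaustive algorithm with an admissible population law, and let $\delta\le1/2$.*

*(i) If $N\ge Kng^{-2}(m\Gamma+\ln\frac1\delta)$, then $\mathcal T\subseteq\mathcal C_T$ with probability at least $1-\delta$. If also $N\ge Knm^2(m\ln M+\ln\frac1\delta)$, the output is correct with that probability.*

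*(ii) For $m\ge m_0$ and every $n$, there is such an instance on which $\mathbf P(\mathcal T\not\subseteq\mathcal C_T)>\delta_0$ whenever $n\le N\le c\,nmg^{-2}\Gamma$.*

*(iii) If each round instead uses its own block of rows, then $O(ng^{-2}\Gamma\ln(T/\delta))$ rows in total give $\mathcal T\subseteq\mathcal C_T$ with probability at least $1-\delta$.*

The proof is in Appendix A.3. At fixed confidence, splitting the sample thus replaces the factor $m$ by $O(\ln\ln M)$.

Let $N^*$ be the least $N\ge n$ for which the exhaustive algorithm, reusing its data, has $\mathbf P(\mathcal T\not\subseteq\mathcal C_T)\le\delta_0$ on every admissible instance. Define
$$p_\alpha=1-\frac\alpha2,\qquad D=2\kappa\ln\frac{2\kappa}{\alpha}+(1-2\kappa)\ln\frac{1-2\kappa}{1-\alpha}.$$

**Corollary 7 (The Threshold).** *For $m\ge m_0$ and $\delta\le M^{-K}$, the following hold up to constant factors.*

| Regime | $B^*(\delta)/\ln(1/\delta)$ | $N^*/n$ |
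|---|---|---|
| $p>p_\alpha$ | $M/m$ | $m\ln M$ |
| $p=p_\alpha$ | $M$ | $m^2\ln M$ |
| $p<p_\alpha$ and $m\le(\ln M)/(2D)$ | $Mm^2e^{2Dm}$ | $m^4e^{2Dm}\ln M$ |
| $p<p_\alpha$ and $m\ge(\ln M)/D$ | $(M/m)^3$ | $M^2/m$ |

*Whenever $p<p_\alpha$, we have $g\asymp m^{-3/2}e^{-Dm}+m/M$, which also covers the values of $m$ between the last two rows. The budget in the first row holds for all $\delta\le\delta_0$. So does the budget in the last row when $m\ge K\ln M$.*

For halving, $p_\alpha=3/4$. In general, the first row applies exactly when the discarded fraction $1-\alpha$ is below $2p-1$.

**Corollary 8 (Separation from RAMP).** *Let $p>3/4$, $m\ge\max(m_0,K\ln M)$ and $\delta=\delta_0$. In the worst case, RAMP needs $\Omega((M/m)^3)$ minipatches and RAMPART needs $O(M/m)$.*

Both corollaries are proved in Appendix A.4.

## 4 Worst-Case Studies

### 4.1 A Hard Ranking Law

Let $\mathcal T=\{1,\dots,k\}$, with feature 1 the most important. All other features are tied *nulls*. They are split into *proxies* $\mathcal P$ and *background* features. Proxies look important only when no top feature is present. Put
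$$J=k+\lceil C\rceil,\quad R=kJ+k,\quad H=d-\lceil R+k+2C/\gamma\rceil,\quad \varepsilon=1/M.$$
For a set $F$, let $\ell=|F\cap\mathcal P|$ and $\omega(F)=k^{-2}\sum_{i\in F\cap\mathcal T}i\le1$. The law has three rules.

1. **No top feature.** With probability $1-\varepsilon$, list the proxies and then the background features, each group in uniform order. Otherwise order $F$ uniformly.
2. **One top feature.** Put it at position 0 and order the nulls uniformly behind it. Then swap the entries at positions 0 and $H$ with probability $w(F)=d\,q(F)/H$, where
$$q(F)=(1-\varepsilon)\min\{\ell/(2d),\kappa\}+\varepsilon\kappa\,\omega(F).$$
3. **Several top features.** With probability $1-\varepsilon\omega(F)$, put them in their true order at positions $0,J,2J,\dots$. Otherwise put them in reverse order at positions $kJ,kJ+1,\dots$. The nulls fill the remaining positions uniformly.

We take $m_0$ large enough that $H\ge0.99d$ and $w(F)\le1/2$. Rule 2 gives a top feature almost the same mean rank as a proxy, whenever Assumption 2 permits. The terms involving $\varepsilon$ make the required inequalities strict. Any dataset whose columns identify their features, such as the one below, lets a randomized procedure realize this law.

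### 4.2 Making the Law Overfit

Let $Z_1,\dots,Z_M$ be independent uniform signs, and let $\chi$ be an independent Bernoulli variable with mean $1-e^{-4/n}$. A row consists of
$$x_j=jZ_j,\qquad y=\sum_{i\le k}(k+1-i)Z_i+\chi/2.$$
The importances are the standardized regression coefficients. Call a row *active* if $\chi=1$, which is visible from $y$.

The procedure takes the signs of a uniformly chosen active row of its minipatch. If there is none, it draws fresh signs. It then follows Section 4.1 with two changes.

- In the grouped order of Rule 1, background features with sign $+1$ precede those with sign $-1$.
- In Rule 2, if position $H$ holds a proxy, the swap occurs exactly when a test rejects. This is the randomized test of exact size $w(F)$, under uniform signs, that rejects for large sums of the background signs in $F$.

Under uniform signs neither change affects the output distribution. The population law is therefore that of Section 4.1. On a fixed sample, however, the first change makes trimming select background features whose signs lean positive. The second then makes those survivors push the top feature down.

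## 5 Discussion

The guarantee for RAMPART improves to linear in $M$ above the threshold. Below it, the cubic dependence on $M$ is real once $m$ exceeds a multiple of $\ln M$. For constant $m$, as in the original experiments, $\psi(\alpha)\ge\alpha^d\gamma/2$, so the upper bound is linear in $M$ for every $p>1/2$. The analysis suggests two changes to the method: trim more gently when the ranker is noisy, and use separate rows in each round when minipatches are wide.

Our lower bounds concern trimming by average rank, not all algorithms. Their constants are large, and they do not show that least squares or random forests behave like our examples. We have not determined the dependence on a growing $k$, or the budget at fixed $\delta$ in the intermediate regimes.

## References

- Blum, A. and Hardt, M. (2015). The Ladder: a reliable leaderboard for machine learning competitions. *ICML*.
- Chen, W., Zhou, R., Tian, C. and Shen, C. (2022). On top-$k$ selection from $m$-wise partial rankings via Borda counting. arXiv:2204.05742.
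- Chen, Y., Tang, T. and Allen, G. (2025). Top-$k$ feature importance ranking. arXiv:2509.15420.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629.
- Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- Freedman, D. (1983). A note on screening regression equations. *The American Statistician* 37.
- He, C. and Allen, G. (2026). Cluster LOCO: feature importance for interpreting clusters. arXiv:2606.14592.
- Heckel, R., Shah, N., Ramchandran, K. and Wainwright, M. (2019). Active ranking from pairwise comparisons and when parametric assumptions don't help. arXiv:1606.08842.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
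- Jamieson, K., Katariya, S., Deshpande, A. and Nowak, R. (2015). Sparse dueling bandits. arXiv:1502.00133.
- Karnin, Z., Koren, T. and Somekh, O. (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
- Landau, H. (1953). On dominance relations and the structure of animal societies III. *Bulletin of Mathematical Biophysics* 15.
- Liu, X. and Zheng, L. (2026). Model-agnostic feature selection via LOCO-guided adaptive minipatch sampling. arXiv:2609.24126.
- McAllester, D. (1999). PAC-Bayesian model averaging. *COLT*.
- Nanson, E. (1882). Methods of election. *Transactions and Proceedings of the Royal Society of Victoria*.
- Saad, E. M., Thuot, V. and Verzelen, N. (2026). The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189.
- Shah, N. and Wainwright, M. (2018). Simple, robust and optimal ranking from pairwise comparisons. arXiv:1512.08949.

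## A Proofs

### A.1 Auxiliary Lemmas

The first lemma collects standard probability estimates.

**Lemma 9.**

*(a) Let $\ell$ count the marked elements in a uniform $d$-subset of $s-1$ elements, of which $\beta s+O(1)$ are marked. For 1-Lipschitz $f$, $\mathbf Ef(\ell/d)=\mathbf Ef(Y_\beta/d)+O(m/s)$. Also, $\psi$ is nondecreasing and $\frac12$-Lipschitz.*

*(b) Draw $B$ minipatches from a pool of size $s$, and put $L=mB/s$. Average a $[0,1]$-valued statistic over those containing $j$, using 1 if there are none. Its deviation $e$ from the mean given $j\in F$ satisfies $\mathbf P(|e|\ge x)\le2\exp(-Lx^2/2)$.*

*(c) If $\mathbf P(|e|\ge x)\le2\exp(-2\nu x^2)$ for all $x>0$, then $\mathbf E\exp(\nu e^2)\le3$.*

*(d) Let $W$ be a sum of independent Bernoulli variables with parameters at most $1/2$, and let $\lambda=\mathbf EW>0$. If $2\sqrt\lambda\le z\le\lambda/2$, then $\mathbf P(W>\lambda+z)\ge\frac14\exp(-8z^2/\lambda)$.*

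*(e) Apply the test of Section 4.2, with size $w\le1/2$, to $v\ge1$ i.i.d. signs of mean $b>0$. Its power is at least $w+cw\min(1,b\sqrt v)$. If $b^2v\ge4/w$, its power is at least $1-4/(b^2v)$.*

*Proof.* (a) Sample with replacement, and replace each draw already in the sample by a fresh element. The expected number of replacements is at most $d^2/(s-1)$. Binomials with parameters $\beta,\beta'$ have a monotone coupling with expected difference $d|\beta-\beta'|$. Both claims follow.

(b) Condition on the number $n_j\sim\mathrm{Bin}(B,m/s)$ of terms. For $x\le1$, Hoeffding's inequality gives the bound
$$2\,\mathbf E\exp(-2n_jx^2)\le2\exp\big(-L(1-\exp(-2x^2))\big)\le2\exp(-Lx^2/2).$$
For $x>1$ the event is empty.

(c) The expectation is at most $1+\int_1^\infty2y^{-2}\,dy$.

(d) Let $\mathbf Q$ be the law with every parameter multiplied by $1+2z/\lambda\le2$. The event $E=\{W>\lambda+z\}$ has $\mathbf Q(E)\ge1-2\lambda/z^2\ge1/2$ by Chebyshev's inequality. A coordinate with parameter $w$ has chi-square divergence at most $8wz^2/\lambda^2$. Cauchy–Schwarz then gives $\mathbf Q(E)^2\le\mathbf P(E)\exp(8z^2/\lambda)$.

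(e) By the Neyman–Pearson lemma, it suffices to exhibit tests of size at most $w$ with these powers. Let $2r+1$ be the largest odd number at most $v$. Reject with probability $2w$ when the majority of the first $2r+1$ signs is positive. The probability of a positive majority is increasing in $b$, with derivative
$$\frac{2r+1}{2}\binom{2r}{r}\Big(\frac{1-b^2}{4}\Big)^r.$$
This is at least $c\sqrt v$ for $b\le v^{-1/2}$, which proves the first claim. For the second, reject when the sum is at least $bv/2$. Chebyshev's inequality bounds both errors by $4/(b^2v)$. ∎

The next lemma drives both upper bounds. Write $g_s=\psi(\alpha)+m/s$, so that $g_s\ge\max(g,m/s)$.

**Lemma 10 (Trimming Margin).** *Take an admissible law, a pool $\mathcal S\supseteq\mathcal T$ of size $s\ge m$, and $i\in\mathcal T$. Write $\mu_j=\mu_j(\mathcal S)$.*

*(a) If $j\in\mathcal S$ and $r_j>r_i$, then $\mu_j-\mu_i\ge\gamma/(s-1)$.*

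*(b) Suppose $s'=\lfloor\alpha s\rfloor\ge\max(m,k)$. Give the features arbitrary scores $\mu_j+e_j$, and put $\bar e=s^{-1}\sum_{j\in\mathcal S}|e_j|$. If $i$ is not among the best $s'$, then $|e_i|+\bar e\ge cg_s$.*

*Proof.* Let $r_j>r_i$, and let $A$ be a uniform $d$-subset of $\mathcal S\setminus\{j\}$. Splitting on whether the two features occur together gives
$$\mu_j-\mu_i=\frac{\mathbf E[\Delta\mid i,j\in F]}{s-1}+\mathbf E\big[(u(j\mid A)-u(i\mid A))\,\mathbf 1\{i\notin A\}\big].\tag{2}$$
The second term is nonnegative by Assumption 3. By Assumptions 2 and 4, the event $\Delta<0$ contributes at most a fraction $\kappa$ of $\mathbf E|\Delta|$. Hence $\mathbf E\Delta\ge\gamma\mathbf E|\Delta|\ge\gamma$, which proves (a).

For (b), choose a set $G$ of $s'-k+1$ survivors outside $\mathcal T$. Then $|G|\ge s'/k\ge cs$. Let $\Theta$ be the average of $\mu_j-\mu_i$ over $j\in G$. No survivor scores worse than $i$, so $\Theta\le|e_i|+(s/|G|)\bar e$. We bound $\Theta$ from below in two ways.

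*The first term of (2).* If a minipatch contains $i$ and $\ell$ members of $G$, their distances from $i$ sum to at least $\ell^2/4$. Given $i\in F$, each $j$ is present with probability $d/(s-1)$, so $\mathbf E\ell=d|G|/(s-1)$. Therefore
$$\Theta\ge\frac{\gamma}{d|G|}\,\mathbf E\Big[\sum_{j\in F\cap G}|\tilde r_j-\tilde r_i|\ \Big|\ i\in F\Big]\ge\frac{\gamma d|G|}{4(s-1)^2}\ge c\,\frac ms.$$

*The second term of (2).* If $A$ avoids $\mathcal T$, Assumptions 2 and 3 give $u(i\mid A)\le\min\{\kappa,u(j\mid A)\}$. Taking $j$ uniform in $G$, we get
$$\Theta\ge\mathbf E\big(u(j\mid A)-\kappa\big)_+-\frac{kd}{s-1}.$$
Given $F=A\cup\{j\}$, the feature $j$ is uniform in $F\cap G$. If this set has $\ell+1$ members, their distinct positions average at least $\ell/2$. Jensen's inequality and Lemma 9(a) give
$$\Theta\ge\mathbf E\Big(\frac{\ell}{2d}-\kappa\Big)_+-\frac{kd}{s-1}\ge\psi(\alpha)-K\frac ms.$$

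A suitable convex combination of the two bounds gives $\Theta\ge cg_s$. ∎

**Lemma 11 (The Hard Law).** *For $m\ge m_0$, the law of Section 4.1 is admissible for every choice of $\mathcal P$. Suppose a pool of size $s$ contains $\mathcal T\cup\mathcal P$, with $|\mathcal P|=\beta s+O(1)$. Let $u_j^+$ equal $u_j$ if $F$ avoids $\mathcal T$, and 1 otherwise. Then*
$$\mathbf E[u_j^+\mid j\in F]\le\beta/2+O(m/s)\qquad(j\in\mathcal P),\tag{3}$$
$$\mu_1\ge\mathbf E\big[q(F)\mathbf 1\{F\cap\mathcal T=\{1\}\}\mid1\in F\big]\ge\beta/2-\psi(\beta)-O(m/s).\tag{4}$$

*Proof.* Assumption 1 is immediate, and pairs of nulls are unconstrained. Under Rules 2 and 3 the nulls are exchangeable. Under Rule 3 every top feature has position below $R$.

*Assumption 2.* Two top features are reversed with probability at most $\varepsilon\le\kappa$. A given null precedes a top feature with probability $q(F)\le\kappa$ under Rule 2, and at most $R/(m-k)\le\kappa$ under Rule 3.

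*Assumption 3.* Suppose first that $A$ avoids $\mathcal T$ and contains $\ell$ proxies. For $i\in\mathcal T$, the value $u(i\mid A)=q(A\cup\{i\})$ is strictly increasing in $i$. It is less than $(1-\varepsilon)\ell/(2d)+\varepsilon/2$, the value for a proxy. That value is at most $1/2$, while a background feature has value at least $1/2$.

Now suppose that $A$ meets $\mathcal T$. An added null has mean position at least $(m-k-1)/2>R$, which is worse than any added top feature. Take top features $i<i'$ outside $A$. If no top feature of $A$ lies between them, they receive the same two possible positions, and $i'$ receives the worse one more often. Otherwise their mean positions differ by at least $J-\varepsilon R>0$.

*Assumption 4.* For two top features, a correct gap is at least $J$ and an incorrect gap is at most $k-1$. For a top feature and a null, let $\Delta_F^+$ and $\Delta_F^-$ be the conditional mean correct and incorrect gaps on $F$. Under Rule 2, with $q=q(F)$ and $w=w(F)$,
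$$\Delta_F^-=\frac{H+1}2,\qquad \Delta_F^+=\frac12+\frac{(1-w)d^2+w(d-H)^2}{2d(1-q)}=\frac{H+1}{2}+\frac{(d-H)(1-2q)}{2(1-q)}.$$
Under Rule 3, $\Delta_F^-\le R$. At least $m-R-k$ nulls always lie behind the top feature, so $\Delta_F^+\ge(m-R-k+1)/2$. By the choice of $H$, every $F$ satisfies
$$\Delta_F^-\le\frac{H+1}2\qquad\text{and}\qquad\Delta_F^+>\frac{H+1}2+C.$$
These bounds do not depend on $F$, so they persist under any mixture over $F$.

Finally, a random $d$-subset of the other $s-1$ features meets $\mathcal T$ with probability $O(m/s)$, and $\varepsilon\le1/s$. Rule 1 then gives (3). Rule 2, Lemma 9(a) and the identity $\min(x,\kappa)=x-(x-\kappa)_+$ give (4). ∎

### A.2 Proof of Theorem 5

**(i)** Condition on a pool $\mathcal C_t\supseteq\mathcal T$ with $t<T$, and put $\nu=mB_t/(4s_t)$. By Lemma 9(b,c), each score error has $\mathbf E\exp(\nu e_j^2)\le3$. By convexity, $\mathbf E\exp(\nu\bar e^2)\le3$ as well. Lemma 10(b) and Markov's inequality bound the chance of discarding a top feature by $3(k+1)\exp(-c\nu g^2)$. This is at most $2^{-t-1}\delta$ for
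$$B_t=\Big\lceil K\frac{s_t}{mg^2}\Big(t+\ln\frac1\delta\Big)\Big\rceil.$$

The last pool has size $s_T=O(m)$. With $B_T=\lceil Km^2\ln(m/\delta)\rceil$, all its score errors are below $\gamma/(2s_T)$ with probability at least $1-\delta/2$. Lemma 10(a) then gives the correct output. Since $s_t\le\alpha^{t-1}M$ and $m^3\le M/m$, the budgets sum to the stated order.

**(ii)** Use the law of Section 4.1 with $|\mathcal P|=s_2+\lfloor\eta M\rfloor$ and $\beta=\alpha+\eta$. Put
$$L=\frac{mB_1}{M},\qquad \rho=\psi(\beta)+\frac mM+\sqrt{\frac{\ln(e/\eta)}{L}}.$$
Since $\eta\le1/2$, it suffices to show that feature 1 is discarded with probability at least $c\exp(-KL\rho^2)$.

Feature 1 is unsampled with probability $(1-m/M)^{B_1}\ge e^{-2L}$. Independently, its priority is outside the best $s_2$ with probability at least $1-\alpha$. If both happen, it is discarded. This settles the case $B_1=0$ and the case where $\rho$ exceeds any fixed constant. We may therefore assume that $\rho$ is small, and hence that $L\ge\rho^{-2}$ is large.

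Let $K_1\ge1$ be a large constant. By (3) and Lemma 9(b), a proxy's average of $u_j^+$ exceeds $\beta/2+K_1\rho$ with probability at most $\eta/4$. By Markov's inequality, with probability at least $3/4$ at most $\eta M$ proxies do so. At least $s_2$ proxies then have score at most $\beta/2+K_1\rho$.

Let $n_1$ count the minipatches containing feature 1. Let $W$ count those in which it is the only top feature and is swapped. Let $\lambda$ be the mean of $W$ given the feature sets. Then $H\lambda/(dn_1)$ is the empirical average of the statistic in (4). By Lemma 9(b) and Chebyshev's inequality, with probability at least $3/4$,
$$\frac L2\le n_1\le2L\qquad\text{and}\qquad\frac{H\lambda}{dn_1}\ge\frac\beta2-K_1\rho.$$
For small $\rho$ these imply $\alpha L/8\le\lambda\le L$.

The two events hold together with probability at least $1/2$. They depend only on the feature sets and on the outputs of minipatches avoiding $\mathcal T$. Given this information, $W$ is a sum of independent Bernoulli variables with parameters at most $1/2$.

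Apply Lemma 9(d) with $z=8K_1\rho L$, which lies in $[2\sqrt\lambda,\lambda/2]$ for small $\rho$. With conditional probability at least $\frac14\exp(-KL\rho^2)$, we have $W>\lambda+z$. Feature 1 then has score at least $HW/(dn_1)>\beta/2+K_1\rho$, and is discarded.

**(iii)** Take $\eta=(1-\alpha)g/2$. The Lipschitz bound on $\psi$ gives $\psi(\alpha+\eta)+m/M\le2g$. By (ii), failure probability at most $\delta$ requires
$$\delta\ge(g/2)^{K'}\exp(-K'mB_1g^2/M)$$
for a constant $K'$. When $\delta\le(g/2)^{2K'}$, this forces $B_1\ge c\frac{M}{mg^2}\ln\frac1\delta$. Finally, $g/2\ge1/M$. ∎

### A.3 Proof of Theorem 6

**(i)** Let $\hat u(j\mid A)$ be the mean of $u_j$ on $A\cup\{j\}$ given the data, and put $\xi(j,A)=\hat u(j\mid A)-u(j\mid A)$. Then $\hat u(j\mid A)$ is a U-statistic of order $n$ with kernel in $[0,1]$. Hoeffding (1963, Section 5) gives
$$\mathbf P(|\xi(j,A)|\ge x)\le2\exp(-2\nu x^2),\qquad\nu=\lfloor N/n\rfloor.$$

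Let $U_j$ be the average of $\exp(\nu\xi(j,A)^2)$ over all $d$-sets $A\subseteq[M]\setminus\{j\}$, and let $U=M^{-1}\sum_jU_j$. By Lemma 9(c), all of these have mean at most 3.

Consider any pool of size $s$, even one chosen from the data. Its exhaustive score error $e_j$ is an average of $\xi(j,A)$ over a subfamily of the sets $A$. Moreover,
$$\frac{\binom{M-1}{d}}{\binom{s-1}{d}}\le\frac{M\binom{M-1}{d}}{s\binom{s-1}{d}}=\frac{\binom Mm}{\binom sm}\le\Big(\frac{eM}{s}\Big)^m.$$
Applying Jensen's inequality and then enlarging the sums gives
$$\nu e_j^2\le m\ln\frac{eM}s+\ln U_j,\qquad \nu\bar e^2\le m\ln\frac{eM}s+\ln U.\tag{5}$$

With probability at least $1-\delta$, the variables $U$ and $U_i$, $i\in\mathcal T$, are all at most $3(k+1)/\delta$. By Lemma 10(b), no top feature is then discarded provided that
$$\nu\ge K\max_{m\le s\le M}g_s^{-2}\Big(m\ln\frac{eM}{s}+\ln\frac1\delta\Big).$$
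We have $g_s^{-2}\le\min\{g^{-2},(s/m)^2\}$, and $s^2\ln(eM/s)$ increases on $(0,M]$. Comparing with $s=m/g$ shows that the maximum is at most $g^{-2}(m\Gamma+\ln\frac1\delta)$. This proves the first claim.

For the second, use $U_j\le MU$ in (5). The additional condition on $N$ makes every final error smaller than $\gamma/(2s_T)$, and Lemma 10(a) applies.

**(ii)** We use the instance of Section 4.2. Let $K_2$ be a large constant, and take $m_0$ large in terms of it. Let $s$ be the largest pool size not exceeding $\min\{e^{-64}M,K_2m/g\}$. It is at least $\alpha/2$ times this minimum. With $\Lambda=\ln(M/s)$, we have
$$s\ge\alpha K_2m/2,\qquad m/s=O(g),\qquad\Lambda\ge\max(64,c\Gamma).$$
In particular, the round with pool size $s$ is a trimming round. Take $|\mathcal P|=\lceil\beta s\rceil$. Step 4 chooses $\beta$ to be $\alpha$ or $\max(\alpha,0.9)$, depending only on $g$.

Let $a$ be the number of active rows. Let $\pi$ be the fraction of row subsets containing an active row. Then $\mathbf Ea\le4N/n$ and $\mathbf E(1-\pi)=e^{-4}$. By Markov's inequality, with probability at least $1/2$,
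$$1\le a\le16N/n\qquad\text{and}\qquad\pi\ge0.92.$$
Condition on activity indicators for which this holds. The exhaustive average gives weight $\pi/a$ to each active row and weight $1-\pi$ to fresh signs. Let $\bar Z_j$ be the mean sign of feature $j$ over the active rows.

*Step 1: the surviving pool.* Consider a pool of size $\tilde s\ge s$ containing $\mathcal T\cup\mathcal P$. By Rule 1, every proxy has score at most $(|\mathcal P|/2+kd+1)/(\tilde s-1)$. Every background feature has score at least $(|\mathcal P|-kd-1)/(\tilde s-1)$. For large $K_2$, all proxies therefore beat all background features.

The signs affect background positions only through Rule 1, because the modified swap exchanges a top feature with a proxy. Under Rule 1, background feature $j$ precedes background feature $j'$ with probability $\frac12+\frac{1-\varepsilon}{4}(Z_j-Z_{j'})$. So within the pool, the background scores are one strictly decreasing affine function of $\bar Z_j$.

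Order the background features by the key $(\bar Z_j,\text{priority})$, and let $Q$ be the best $s-|\mathcal P|-k$ of them. By induction over the rounds, either a top feature has already been discarded or the pool of size $s$ is
$$\mathcal S^*=\mathcal T\cup\mathcal P\cup Q.$$
In this pool, (3) bounds every proxy's score whatever the signs are. Since $|\mathcal P|\ge\lfloor\alpha s\rfloor$, a top feature is lost whenever the score $\hat\mu_1$ of feature 1 in $\mathcal S^*$ exceeds that bound.

*Step 2: the survivors have biased signs.* Put $b_0=\min\{1/2,\sqrt{\Lambda/(8a)}\}$. We claim that
$$\mathbf P(\bar Z_j\ge b_0)\ge16e^{-\Lambda}=16s/M.$$
If $a<32$, this follows from $\mathbf P(\bar Z_j=1)\ge2^{-32}$. Otherwise apply Lemma 9(d) with $\lambda=a/2$ and $z=ab_0/2$, which gives the lower bound $\frac14e^{-\Lambda/2}$.

There are at least $M/2$ background features. By Chebyshev's inequality, more than $s$ of them have $\bar Z_j\ge b_0$ with probability at least $1/2$. Let $\mathcal G$ be the event that the best key outside $Q$ has first coordinate at least $b_0$. Then $\mathbf P(\mathcal G)\ge1/2$.

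Given $Q$ and that key, the columns in $Q$ are i.i.d., each conditioned to have a better key. This conditioning is symmetric in the active rows. So on $\mathcal G$, the signs $(Z_j)_{j\in Q}$ within any one active row are i.i.d. with some mean $b\ge b_0$.

*Step 3: the bias moves feature 1.* Put $X=\hat\mu_1-\mu_1(\mathcal S^*)$. Let $F$ be a uniform minipatch of $\mathcal S^*$ containing feature 1, and let $\mathrm{pow}_F(b)$ be the power of its test. Under the conditioning of Step 2, the mean of $X$ is
$$\pi\,\frac Hd\;\mathbf E_F\Big[\mathbf 1\{F\cap\mathcal T=\{1\}\}\,\frac\ell d\,\big(\mathrm{pow}_F(b)-w(F)\big)\Big].\tag{6}$$
The integrand is nonnegative.

Call $F$ *typical* if $F\cap\mathcal T=\{1\}$ and $|\ell/d-\beta|\le\min(\beta,1-\beta)/10$. For large $K_2$ and $m_0$, Lemma 9(a) and Markov's inequality show that $F$ is typical with probability at least $0.9$. A typical $F$ has $w(F)\ge c$ and contains at least $cm$ background features. With $\sigma=\min\{1,\sqrt{m\Lambda/a}\}$, Lemma 9(e) and (6) give
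$$\mathbf E[X\mid\mathcal G]\ge c_2\sigma$$
for a constant $c_2>0$.

Given the activity indicators, $\xi(1,A)$ is an average of $a$ independent centered terms, each with range at most 1. So (5) holds with $\nu=a$ and $\mathbf EU_1\le3$. This gives $aX^2\le2m\Lambda+U_1$. Since $|X|\le1$ and $\mathbf P(\mathcal G)\ge1/2$, we get $\mathbf E[X^2\mid\mathcal G]\le3\sigma^2$. Cauchy–Schwarz now yields
$$\mathbf P(X\ge c_2\sigma/2\mid\mathcal G)\ge c_2^2/12.\tag{7}$$

*Step 4: conclusion.* Suppose $N\le c_3\,nmg^{-2}\Gamma$. Then $m\Lambda/a\ge cg^2/c_3$.

With $\beta=\alpha$, inequalities (3) and (4) show that a top feature is lost whenever $X>K_3g$, for a constant $K_3$. Put $g_0=c_2/(4K_3)$. If $g\le g_0$, choose $\beta=\alpha$. For small $c_3$ we have $c_2\sigma/2>K_3g$, and (7) gives a constant probability of loss.

If $g>g_0$, choose $\beta=\max(\alpha,0.9)$. For large $K_2$, every proxy has score at most $0.55$ by (3). Also,
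$$mb_0^2\ge\min\{m/4,\;cg_0^2/c_3\},$$
which is as large as we wish for large $m_0$ and small $c_3$. By Lemma 9(e), every typical minipatch has power at least $0.99$. Counting only swaps with proxies in typical minipatches gives
$$\mathbf E[\hat\mu_1\mid\mathcal G]\ge\pi\cdot\frac Hd\cdot0.9\cdot0.89\cdot0.99>0.7.$$
Since $\hat\mu_1\le1$, it exceeds $0.55$ with conditional probability at least $0.15$.

In both cases, removing the conditioning on $\mathcal G$ and on the activity indicators costs at most a factor of 4. This proves (ii).

**(iii)** With fresh rows, the pool is independent of the rows used to score it. We can therefore apply (5) with that pool in place of $[M]$. The ratio of binomial coefficients is then 1, so the first term on each right side disappears. By Lemma 10(b), a block of $O(ng_{s_t}^{-2}\ln(T/\delta))$ rows makes round $t$ safe with probability at least $1-\delta/T$.

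There are $O(\Gamma)$ rounds with $s_t\ge m/g$, and each has $g_{s_t}^{-2}\le g^{-2}$. Over the remaining rounds, the bounds $g_{s_t}^{-2}\le(s_t/m)^2$ sum geometrically to $O(g^{-2})$. ∎

### A.4 Proofs of Corollaries 7 and 8

We first evaluate $\psi(\alpha)$.

- If $\alpha>2\kappa$, Jensen's inequality gives $\psi(\alpha)\ge\alpha/2-\kappa$, so $g\asymp1$.
- If $\alpha=2\kappa$, then $\psi(\alpha)=\mathbf E|Y_\alpha-\alpha d|/(4d)\asymp m^{-1/2}$, so $g\asymp m^{-1/2}$.
- If $\alpha<2\kappa$, put $y_0=\lceil2\kappa d\rceil$. By Stirling's formula, $\mathbf P(Y_\alpha=y_0)$ and $\mathbf P(Y_\alpha=y_0+1)$ both have order $d^{-1/2}e^{-Dd}$. From $y_0$ on, consecutive probabilities have ratio at most $\frac{(1-2\kappa)\alpha}{2\kappa(1-\alpha)}<1$. Hence $\psi(\alpha)\asymp m^{-3/2}e^{-Dm}$.

It follows that $\Gamma\asymp\ln M$ in the first three rows of the table and $\Gamma\asymp1$ in the last. Theorems 5(iii) and 6(i,ii) give the entries. In the first row, $(g/2)^K$ is bounded below by a constant, which gives the claim for all $\delta\le\delta_0$.

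Now suppose $\alpha<2\kappa$ and $m\ge K\ln M$, and take $\eta=(2\kappa-\alpha)/2$. Then $\psi(\alpha+\eta)\le e^{-cm}\le m/M$. By Theorem 5(ii), feature 1 falls outside the best $\lfloor\alpha M\rfloor$ of the first round with probability at least
$$c\exp\big(-KB_1(m/M)^3\big).\tag{8}$$
Together with Theorem 5(i), this proves the last claim of Corollary 7.

For Corollary 8, apply (8) with $\alpha=\kappa$. RAMP sorts the same first-round scores, so it fails on this event and needs $\Omega((M/m)^3)$ minipatches. The bound for RAMPART is Theorem 5(i) with $\alpha=1/2$ and $g\asymp1$. ∎
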